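\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\LT}{\mathcal{L}^2(\mathcal{T})}
\newcommand{\ip}[2]{\langle #1,#2\rangle_2}

\title{A Short Convergence Proof for Online Regularized Learning with Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slope of a functional linear model can be learned by regularized stochastic gradient descent in a reproducing kernel Hilbert space. Mao and Guo proved five convergence theorems for this algorithm, covering prediction and estimation with decaying and constant step-sizes. We derive all five from one scalar inequality: along each eigendirection, the new mean squared error is at most a convex combination of the old one and an explicit level. The proof needs no error decomposition, no products of operators and no estimates of weighted step-size series. It also removes the smallness condition on the initial step-size, and it removes the logarithmic factors except in one borderline case.
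\end{abstract}

\noindent{\bf Keywords}: Functional linear regression, Stochastic gradient descent, Tikhonov regularization, Convergence rates.

\section{Introduction}

Let a scalar response $Y$ depend on a random function $X$ through the functional linear model
\[
Y=\int_{\mathcal T}\beta^*(t)X(t)\,dt+\varepsilon=\ip{\beta^*}{X}+\varepsilon .
\]
The set $\mathcal T\subset\mathbb R^d$ is compact, the slope $\beta^*\in\LT$ is unknown, and $X$ is centered with $\E\|X\|_2^2<\infty$. The noise $\varepsilon$ is centered, independent of $X$, and has variance $\sigma^2<\infty$. In \emph{estimation} the target is $\beta^*$ itself. In \emph{prediction} it is the functional $\eta^*=\ip{\beta^*}{\cdot}$.

Kernel methods for this model were analyzed in the batch setting in \cite{YC,CY} and in the online setting in \cite{CTFG,GGS}. Fix a Mercer kernel $K$ on $\mathcal T$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$ and integral operator $L_Kf=\int_{\mathcal T}K(t,\cdot)f(t)\,dt$. Given independent copies $(X_k,Y_k)$ of $(X,Y)$, Mao and Guo \cite{MG} study the online regularized algorithm
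\begin{equation}\label{alg}
\beta_1=0,\qquad
\beta_{k+1}=\beta_k-\gamma_k\big[(\ip{\beta_k}{X_k}-Y_k)L_KX_k+\lambda\beta_k\big],\qquad 1\le k\le n.
\end{equation}
Here $\lambda=\lambda(n)>0$. The step-sizes are either \emph{decaying}, $\gamma_k=\gamma_0k^{-\mu}$, or \emph{constant}, $\gamma_k=\gamma_0n^{-\mu}$, where $\gamma_0>0$ and $0<\mu<1$. Write $\hat\eta_k=\ip{\beta_k}{\cdot}$ and $\mathcal E(\eta)=\E_{(X,Y)}[Y-\eta(X)]^2$. The quantities to be bounded are the estimation error $\E\|\beta_k-\beta^*\|_K^2$ and the excess prediction error
\[
R_k=\E[\mathcal E(\hat\eta_k)]-\mathcal E(\eta^*).
\]

We give one short proof of all five main theorems of \cite{MG}. Both errors are controlled by the mean squared coordinates of $\beta_k-\beta^*$ in a suitable eigenbasis. We bound each coordinate once, without regularity or capacity assumptions, and obtain every rate by summing that bound.

Section~\ref{sec:main} states the theorems, and Section~\ref{sec:related} compares the argument with earlier ones. Section~\ref{sec:rec} proves the coordinate bound. Sections~\ref{sec:pred} and~\ref{sec:est} sum it for prediction and for estimation.

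\section{Main Results}\label{sec:main}

Let $L_C$ be the integral operator of the covariance function $C(t,t')=\E[X(t)X(t')]$, so that
\begin{equation}\label{cov}
\E\big[\ip fX\ip gX\big]=\ip{L_C^{1/2}f}{L_C^{1/2}g},\qquad f,g\in\LT .
\end{equation}
In particular, $R_k=\E\|L_C^{1/2}(\beta_k-\beta^*)\|_2^2$. The operators
\[
T_K=L_C^{1/2}L_KL_C^{1/2},\qquad T_C=L_K^{1/2}L_CL_K^{1/2}
\]
are positive and of trace class, because $L_K$ is bounded and $\Tr L_C=\E\|X\|_2^2$. Besides the spectral theorem for compact operators, we use one textbook consequence of Mercer's theorem (see \cite{CZ}): $L_K^{1/2}$ maps $\LT$ into $\mathcal H_K$, and
\begin{equation}\label{mercer}
\|L_K^{1/2}f\|_K\le\|f\|_2 .
\end{equation}
The constant implied by $\lesssim$ may depend on the model, the kernel, $\gamma_0$ and the fixed exponents. It never depends on $n$, on $\lambda$ or on a running index. \emph{In all five theorems, $\gamma_0>0$ is arbitrary and the bounds hold for every $n\ge1$.}

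The assumptions are those of \cite{MG}, and we keep the numbering of the assumptions and theorems there.

\begin{assumption}\label{A1}
For some $c\ge1$ and all $f\in\LT$, $\;\E\ip Xf^4\le c\,\big(\E\ip Xf^2\big)^2$.
\end{assumption}

Requiring $c\ge1$ loses nothing, since $c$ may be enlarged.

\begin{assumption}\label{A2}
$L_C^{1/2}\beta^*=T_K^\theta g^*$, where $g^*\in\LT$ and $0<\theta\le1$.
\end{assumption}

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and take decaying step-sizes with $\mu=\frac{2\theta}{2\theta+1}$.
\begin{enumerate}
\item[(i)] If $\lambda=n^{-\frac1{2\theta+1}}$, then
\[
R_{n+1}\lesssim
\begin{cases}
n^{-\frac{2\theta}{2\theta+1}},&\theta<1/2,\\
n^{-1/2}\log(n+1),&\theta=1/2.
\end{cases}
\]
\item[(ii)] If $\lambda=n^{-\frac1{2\theta+1}+\frac{\delta}{2\theta}}$ with $0<\delta<\frac{2\theta}{2\theta+1}$, then $R_{n+1}\lesssim n^{-\frac{2\theta}{2\theta+1}+\delta}$.
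\end{enumerate}
\end{theorem}

In \cite{MG} the logarithm is present for all $\theta\le1/2$. The next condition measures capacity, and it always holds with $s=1$.

\begin{assumption}\label{A3}
$\Tr(T_K^s)<\infty$, where $0<s\le1$.
\end{assumption}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold with $s<1$, and put $\nu=\min\{2\theta,2-s\}$. For decaying step-sizes with $\mu=\frac{\nu}{\nu+1}$ and for $\lambda=n^{-\frac1{\nu+1}}$,
\[
R_{n+1}\lesssim n^{-\frac{\nu}{\nu+1}} .
\]
\end{theorem}

Theorem 2 of \cite{MG} has a second assertion, for $2\theta>2-s$. That assertion is a special case of Theorem~\ref{T1}(ii).

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold. For constant step-sizes with $\mu=\frac{2\theta}{2\theta+1}$ and for $\lambda=n^{-\frac1{2\theta+1}}$,
\[
R_{n+1}\lesssim n^{-\frac{2\theta}{2\theta+1}} .
\]
\end{theorem}

In \cite{MG} this bound requires $s<1$, and it has an extra factor $\log(n+1)$ when $s=1$. For estimation, the following condition takes the place of Assumption~\ref{A2}.

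\begin{assumption}\label{A4}
$\beta^*=L_K^{1/2}T_C^rg_*$, where $g_*\in\LT$ and $0<r\le1$.
\end{assumption}

\begin{theorem}\label{T4}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold, and take decaying step-sizes with $\mu=\frac{2r+s}{2r+s+1}$.
\begin{enumerate}
\item[(i)] If $2r+s<1$ and $\lambda=n^{-\frac1{2r+s+1}}$, then $\E\|\beta_{n+1}-\beta^*\|_K^2\lesssim n^{-\frac{2r}{2r+s+1}}$.
\item[(ii)] If $\lambda=n^{-\frac1{2r+s+1}+\frac\delta{2r}}$ with $0<\delta<\frac{2r}{2r+s+1}$, then $\E\|\beta_{n+1}-\beta^*\|_K^2\lesssim n^{-\frac{2r}{2r+s+1}+\delta}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T5}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold. For constant step-sizes with $\mu=\frac{2r+s}{2r+s+1}$ and for $\lambda=n^{-\frac1{2r+s+1}}$,
\[
\E\|\beta_{n+1}-\beta^*\|_K^2\lesssim n^{-\frac{2r}{2r+s+1}} .
\]
\end{theorem}

Each theorem of \cite{MG} also imposes an upper bound on $\gamma_0$, so the statements above contain the original ones. Remark~\ref{rem} gives explicit constants in Theorems~\ref{T3} and~\ref{T5} for small $\gamma_0$.

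\section{Related Work}\label{sec:related}

The rates and parameter choices above are due to Mao and Guo \cite{MG}, and theirs is the only earlier proof of these theorems that we know. They compare $\beta_k$ with regularized population solutions and expand the difference as a sum of martingale increments multiplied by products of operators. This leads to four error decompositions, according to the norm and to whether $s<1$. Each contains a series
\[
\sum_{i=1}^k\frac{\gamma_i^2\exp\{-\lambda\sum_{l=i+1}^k\gamma_l\}}{1+(\sum_{l=i+1}^k\gamma_l)^p},
\]
which is estimated in five parameter regimes. In all, the proof uses four lemmas, ten propositions, two corollaries and a moment lemma from \cite{GGS}. Related error decompositions underlie the work on the unregularized algorithm \cite{CTFG,GGS} and on operator learning \cite{SY,YS}, where the prediction bounds also carry a logarithm when $s=1$.

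These series arise because an operator norm is taken at each time before summing over time. We instead follow one eigendirection to the end of the run and sum over the spectrum last. Tracking eigendirections is a known device. It was used by Varre, Pillaud-Vivien and Flammarion \cite{VPF} for noiseless least squares, and by Bordelon and Pehlevan \cite{BP}. The closest work in method is that of Meterez et al.\ \cite{M+}, who use it to simplify the analysis of tail-averaged stochastic gradient descent. They treat Gaussian inputs, a constant step-size and no regularization, and they unroll separate recursions for the bias and the variance.

Three further ideas are borrowed.
\begin{itemize}
\item Bounding the risk uniformly by induction before deriving rates follows \cite{YP,CTFG,GGS,MG}.
\item The invariant in Step 2 below is a coordinate version of the $O(\gamma)$ covariance bound of Jain et al.\ \cite{J+}, which already has no logarithm. A related stability argument for constant step-sizes appears in \cite[Appendix A.3]{WF}.
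\item Treating the two halves of the run separately is standard in stochastic approximation. See \cite{BM} and the appendix of \cite{MG}.
\end{itemize}
No result of these papers is used in our proofs.

What we add is the observation that, after one use of convexity, the regularization bias and the sampling noise fit into the single inequality \eqref{key}. Its right side is a convex combination, so it can be compared directly with constants. Bias and variance are never separated into different sequences, and the same estimate serves both norms, both step-size schedules and every $s$.

\section{Error Recursion and Preliminary Results}\label{sec:rec}

Choose an orthonormal basis $\{u_j\}$ of $\LT$ with $T_Ku_j=\tau_ju_j$ and $\tau_j\ge0$. Put
\[
\rho_j=\tau_j+\lambda,\qquad b_j=\ip{L_C^{1/2}\beta^*}{u_j},\qquad
z_{k,j}=\ip{L_C^{1/2}(\beta_k-\beta^*)}{u_j},\qquad a_{k,j}=\E z_{k,j}^2 .
\]
Then $a_{1,j}=b_j^2$, and Parseval's identity gives $\sum_jb_j^2<\infty$ and
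\begin{equation}\label{parseval}
R_k=\sum_ja_{k,j}.
\end{equation}

\begin{lemma}\label{lem:step}
Under Assumption \ref{A1},
\begin{equation}\label{raw}
a_{k+1,j}\le\E\big[\big((1-\gamma_k\rho_j)z_{k,j}-\gamma_k\lambda b_j\big)^2\big]+\gamma_k^2\tau_j^2(\sigma^2+cR_k).
\end{equation}
If moreover $\gamma_k\rho_j\le1$, then
\begin{equation}\label{key}
a_{k+1,j}\le(1-\gamma_k\rho_j)\,a_{k,j}
+\gamma_k\rho_j\left[\frac{\lambda^2b_j^2}{\rho_j^2}+\gamma_k(\sigma^2+cR_k)\frac{\tau_j^2}{\rho_j}\right].
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi=L_KL_C^{1/2}u_j$, so that $L_C^{1/2}\psi=\tau_ju_j$, and let $\varepsilon_k=Y_k-\ip{\beta^*}{X_k}$. By \eqref{alg},
\[
z_{k+1,j}=z_{k,j}-\gamma_k\lambda(z_{k,j}+b_j)-\gamma_kG,\qquad
G=\big(\ip{\beta_k-\beta^*}{X_k}-\varepsilon_k\big)\ip{\psi}{X_k}.
\]
The variables $\beta_k$, $X_k$ and $\varepsilon_k$ are independent. Hence \eqref{cov} gives $\E[G\mid\beta_k]=\tau_jz_{k,j}$ and $\E\ip\psi{X_k}^2=\tau_j^2$. By the Cauchy--Schwarz inequality and Assumption~\ref{A1},
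\begin{align*}
\E[G^2\mid\beta_k]
&=\sigma^2\tau_j^2+\E\big[\ip{\beta_k-\beta^*}{X_k}^2\ip\psi{X_k}^2\mid\beta_k\big]\\
&\le\tau_j^2\big(\sigma^2+c\|L_C^{1/2}(\beta_k-\beta^*)\|_2^2\big).
\end{align*}
Given $\beta_k$, the variable $z_{k+1,j}$ therefore has mean $(1-\gamma_k\rho_j)z_{k,j}-\gamma_k\lambda b_j$ and variance at most $\gamma_k^2\E[G^2\mid\beta_k]$. This proves \eqref{raw}.

If $\gamma_k\rho_j\le1$, that mean is a convex combination of $z_{k,j}$ and $-\lambda b_j/\rho_j$, with weights $1-\gamma_k\rho_j$ and $\gamma_k\rho_j$. Convexity of the square gives \eqref{key}.
\end{proof}

For either schedule the step-sizes are nonincreasing, and $\gamma_0n^{-\mu}\le\gamma_k\le\gamma_0k^{-\mu}$ for $k\le n$. Set
\[
t=\frac{\gamma_0}{4}\,n^{1-\mu},\qquad S=\sum_{k=1}^n\gamma_k^2,\qquad Q=e^{-\lambda t}S .
\]

\begin{proposition}\label{prop}
Let Assumption \ref{A1} hold, and let $n^{\mu-1}\le\lambda\le1$. For both schedules and all $j$,
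\begin{equation}\label{master}
a_{n+1,j}\lesssim\frac{\lambda^2b_j^2}{\rho_j^2}+n^{-\mu}\frac{\tau_j^2}{\rho_j}+Q\,\frac{\lambda^2\tau_j^2}{\rho_j^2}.
\end{equation}
\end{proposition}

\begin{proof}
Since $e^{-x}\le x^{-2}$ for $x>0$ and $1/t\le4\lambda/\gamma_0$, we have
$e^{-2t\rho_j}\le e^{-\lambda t}(t\rho_j)^{-2}\lesssim e^{-\lambda t}\lambda^2/\rho_j^2$.
It therefore suffices to prove
\begin{equation}\label{goal}
a_{n+1,j}\lesssim\frac{\lambda^2b_j^2}{\rho_j^2}+n^{-\mu}\frac{\tau_j^2}{\rho_j}+e^{-2t\rho_j}\big(b_j^2+S\tau_j^2\big).
\end{equation}
Fix an integer $k_0\ge1$, independent of $n$ and $\lambda$, with $\gamma_0k_0^{-\mu}(1+2c\Tr T_K)\le1$. Since $\rho_j\le1+\Tr T_K$, for $k_0\le k\le n$ we have
\[
\gamma_k\rho_j\le1\qquad\text{and}\qquad c\gamma_k\Tr T_K\le\tfrac12 .
\]
In particular, \eqref{key} applies to these $k$.

\medskip\noindent\emph{Step 1: the first few iterations.}
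By \eqref{raw}, $a_{k+1,j}\lesssim a_{k,j}+b_j^2+\gamma_1^2\tau_j^2(1+R_k)$. Also $\sum_j(b_j^2+\gamma_1^2\tau_j^2)\lesssim1$. In view of \eqref{parseval}, a bound $a_{k,j}\le D(b_j^2+\gamma_1^2\tau_j^2)$ for all $j$ thus passes from $k$ to $k+1$ at the cost of enlarging $D$. It holds at $k=1$. Hence there is $D\ge1$, independent of $n$, $\lambda$ and $j$, such that
\[
a_{k,j}\le B_j:=D\big(b_j^2+\gamma_1^2\tau_j^2\big)\qquad\text{for }k\le\min\{2k_0,n+1\}.
\]
If $n<2k_0$, this proves \eqref{goal}, because $\gamma_1^2\le S$ and $t\rho_j\lesssim1$. From now on let $n\ge2k_0$, and put $m=\lceil n/2\rceil\ge k_0$.

\medskip\noindent\emph{Step 2: the risk stays bounded.}
Let $N=2(\sigma^2+c\sum_jB_j)\lesssim1$. We claim that, for $k_0\le k\le n$,
\[
a_{k,j}\le B_j+\gamma_{k_0}N\tau_j\quad\text{for all }j,
\qquad\text{and}\qquad\sigma^2+cR_k\le N .
\]
The first bound holds at $k_0$. Whenever it holds at $k$, summing over $j$ gives the second:
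\[
\sigma^2+cR_k\le N/2+c\gamma_{k_0}N\Tr T_K\le N .
\]
The bracket in \eqref{key} is then at most $B_j+\gamma_{k_0}N\tau_j$, because $\lambda,\tau_j\le\rho_j$. So the first bound holds at $k+1$, and the claim follows by induction.

\medskip\noindent\emph{Step 3: the two halves of the run.}
For $k_0\le k<m$, inequality \eqref{key} gives $a_{k+1,j}\le\max\{a_{k,j},B_j\}+N\gamma_k^2\tau_j^2$. Hence
\[
a_{m,j}\le B_j+NS\tau_j^2\lesssim b_j^2+S\tau_j^2 .
\]
For $m\le k\le n$, the bracket in \eqref{key} is at most $H_j=\lambda^2b_j^2/\rho_j^2+\gamma_mN\tau_j^2/\rho_j$, so that
\[
a_{k+1,j}-H_j\le(1-\gamma_k\rho_j)(a_{k,j}-H_j).
\]
Since $0\le1-\gamma_k\rho_j\le e^{-\gamma_k\rho_j}$, it follows that
\begin{equation}\label{tail}
a_{n+1,j}\le H_j+\exp\Big\{-\rho_j\sum_{k=m}^n\gamma_k\Big\}\,a_{m,j}.
\end{equation}
Finally, $\gamma_m\le2\gamma_0n^{-\mu}$ and $\sum_{k=m}^n\gamma_k\ge\frac n2\gamma_0n^{-\mu}=2t$. This proves \eqref{goal}.
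\end{proof}

\begin{lemma}\label{lem:Q}
We have $\lambda Q\lesssim n^{-\mu}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\lambda=n^{\mu-1}$, and either the step-sizes are constant or $\mu<1/2$;
\item[(b)] $\lambda=n^{\mu-1+\kappa}$ for a fixed $\kappa\in(0,1-\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), $Q\le S\lesssim n^{1-2\mu}$. In case (b), $\lambda Q\le\gamma_0^2n\exp\{-\gamma_0n^\kappa/4\}$, which decays faster than every power of $n$.
\end{proof}

\section{Analysis for the Excess Prediction Error}\label{sec:pred}

Every choice of $\lambda$ in Section~\ref{sec:main} lies in $[n^{\mu-1},1]$, so Proposition~\ref{prop} applies. Under Assumption~\ref{A2}, $b_j=\tau_j^\theta\ip{g^*}{u_j}$. Since $\tau_j,\lambda\le\rho_j$,
\[
\frac{\lambda^2\tau_j^{2\theta}}{\rho_j^2}\le\lambda^{2\theta},\qquad
\frac{\tau_j^2}{\rho_j}\le\tau_j,\qquad
\frac{\lambda^2\tau_j^2}{\rho_j^2}\le\lambda^{2-s}\tau_j^s .
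\]
Summing \eqref{master} over $j$ and using Assumption~\ref{A3} gives
\begin{equation}\label{pred}
R_{n+1}\lesssim\lambda^{2\theta}+n^{-\mu}+\lambda^{2-s}Q .
\end{equation}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T3}]
Use \eqref{pred} with $s=1$. Since $\mu=2\theta(1-\mu)$, we have $n^{-\mu}\le\lambda^{2\theta}$. Lemma~\ref{lem:Q}(a) covers Theorem~\ref{T3} and the case $\theta<1/2$ of Theorem~\ref{T1}(i). Lemma~\ref{lem:Q}(b), with $\kappa=\delta/(2\theta)$, covers Theorem~\ref{T1}(ii). In all these cases $R_{n+1}\lesssim\lambda^{2\theta}$, which is the stated rate.

In the remaining case of Theorem~\ref{T1}(i), $\theta=\mu=1/2$ and $\lambda=n^{-1/2}$. Then $Q\le S\lesssim\log(n+1)$, and \eqref{pred} gives $R_{n+1}\lesssim n^{-1/2}\log(n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $\lambda=n^{\mu-1}$, and both $\lambda^{2\theta}$ and $\lambda^{2-s}$ are at most $\lambda^\nu=n^{-\mu}$. By \eqref{pred}, it remains to check that $\lambda^{2-s}Q\lesssim n^{-\mu}$. For $\mu<1/2$ this follows from Lemma~\ref{lem:Q}(a). For $\mu>1/2$ it follows from $S\lesssim1$. For $\mu=1/2$ we have $\lambda^{2-s}Q\lesssim n^{-(2-s)/2}\log(n+1)\lesssim n^{-1/2}$, because $s<1$.
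\end{proof}

\section{Analysis for the Estimation Error}\label{sec:est}

The estimation error is controlled by the same coordinates, now weighted by $1/\tau_j$.

\begin{lemma}\label{lem:K}
Under Assumption \ref{A4}, there is an orthonormal family $\{v_j:\tau_j>0\}$ such that $b_j=\tau_j^{r+1/2}\ip{g_*}{v_j}$ whenever $\tau_j>0$. Moreover,
\[
\E\|\beta_k-\beta^*\|_K^2\le\sum_{j:\,\tau_j>0}\frac{a_{k,j}}{\tau_j}.
\]
\end{lemma}

\begin{proof}
Let $A=L_C^{1/2}L_K^{1/2}$, so that $T_K=AA^*$ and $T_C=A^*A$. The singular vectors $v_j=\tau_j^{-1/2}A^*u_j$, for $\tau_j>0$, form an orthonormal basis of $V=(\ker A)^\perp=(\ker T_C)^\perp$, and $T_Cv_j=\tau_jv_j$. Thus $b_j=\ip{AT_C^rg_*}{u_j}=\tau_j^{r+1/2}\ip{g_*}{v_j}$.

For $w\in\ker A$, identity \eqref{cov} gives $\E\ip{L_K^{1/2}X}{w}^2=\|Aw\|_2^2=0$. As $\ker A$ is separable, $L_K^{1/2}X\in V$ almost surely. Also $T_C^rg_*\in V$, and $\beta_k$ is a linear combination of $L_KX_1,\dots,L_KX_{k-1}$. So almost surely $\beta_k-\beta^*=L_K^{1/2}f$ for some $f\in V$. Then $z_{k,j}=\ip{Af}{u_j}=\tau_j^{1/2}\ip f{v_j}$, and \eqref{mercer} gives
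\[
\|\beta_k-\beta^*\|_K^2\le\|f\|_2^2=\sum_{j:\,\tau_j>0}z_{k,j}^2/\tau_j .
\]
Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T4} and \ref{T5}]
Divide \eqref{master} by $\tau_j$ and sum over the $j$ with $\tau_j>0$. Lemma~\ref{lem:K}, Assumption~\ref{A3} and the inequalities
\[
\frac{\lambda^2\tau_j^{2r}}{\rho_j^2}\le\lambda^{2r},\qquad
\frac{\tau_j}{\rho_j}\le\lambda^{-s}\tau_j^s,\qquad
\frac{\lambda^2\tau_j}{\rho_j^2}\le\lambda^{1-s}\tau_j^s
\]
give
\[
\E\|\beta_{n+1}-\beta^*\|_K^2\lesssim\lambda^{2r}+\lambda^{-s}\big(n^{-\mu}+\lambda Q\big).
\]
Lemma~\ref{lem:Q}(a) covers Theorems~\ref{T4}(i) and~\ref{T5}. Lemma~\ref{lem:Q}(b), with $\kappa=\delta/(2r)$, covers Theorem~\ref{T4}(ii). So $\lambda Q\lesssim n^{-\mu}$ in every case. Since $\mu=(2r+s)(1-\mu)$ and $\lambda\ge n^{\mu-1}$, we also have $n^{-\mu}\le\lambda^{2r+s}$. Hence $\E\|\beta_{n+1}-\beta^*\|_K^2\lesssim\lambda^{2r}$, which is the stated rate.
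\end{proof}

\begin{remark}\label{rem}
Suppose that the step-sizes are constant, $\lambda=n^{\mu-1}$ and $\gamma_0(1+2c\Tr T_K)\le1$. Then Step 1 is unnecessary. For every $n\ge1$, Step 2 and \eqref{tail} hold with $k_0=m=1$, $B_j=b_j^2$ and $N=2(\sigma^2+c\|L_C^{1/2}\beta^*\|_2^2)$. Since $\sum_{k=1}^n\gamma_k=\gamma_0/\lambda$, they give
\[
a_{n+1,j}\le(1+\gamma_0^{-2})\frac{\lambda^2b_j^2}{\rho_j^2}+\gamma_0Nn^{-\mu}\frac{\tau_j^2}{\rho_j}.
\]
The constants in Theorems \ref{T3} and \ref{T5} can therefore be taken to be, respectively,
\[
(1+\gamma_0^{-2})\|g^*\|_2^2+\gamma_0N\Tr T_K
\qquad\text{and}\qquad
(1+\gamma_0^{-2})\|g_*\|_2^2+\gamma_0N\Tr(T_K^s).
\]
\end{remark}

\end{document}
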